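# An Order Barrier for Jarzynski Reweighting: Sharp Dissipation Rates for Forward and Backward Transition Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Jarzynski weights remove the discretization bias of a diffusion-based sampler, and their fluctuations depend on a forward and a backward transition kernel. We determine how small these fluctuations can be when both kernels are optimized at a fixed noise level $\varepsilon$. A kernel has degree $p$ if, near the diagonal, its log-density relative to the heat kernel is a polynomial of degree $p$ in the increment. Euler–Maruyama kernels have degree one and Gaussian kernels have degree two. We prove that the least dissipated work, or path KL divergence, of an $N$-step discretization with kernels of degrees $p$ and $q$ is $(\mathcal C_{p,q}+o(1))N^{1-p-q}$, with an explicit constant. For Gaussian kernels and velocity field $b$, the leading term is $\frac{\varepsilon^2}{3N^3}\int_0^1\mathbb E|\mathrm{Sym}\nabla^3b|^2dt$. This improves on the $N^{-2}$ rate of covariance matching. The lower bound requires no smoothness of the kernels in the state. Its exponent also survives optimization of the protocol: it holds for all drifts with a given linear growth bound, between a Gaussian and any non-Gaussian target.

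## 1 Introduction

Many samplers and generative models move a population of walkers along a path of densities $\rho_t\propto e^{-U_t}$. Jarzynski reweighting [2, 3, 4] attaches a weight $e^{A_k}$ to each walker so that weighted averages are exact at every step size. It is used to estimate normalization constants and to train energy-based models [5]. Its efficiency depends on keeping the weights nearly equal.

In continuous time, a velocity field that transports $\rho_t$ makes the weights deterministic [6], and stochastic interpolants provide such a field [7]. Any remaining fluctuation then comes from discretization. Carbone [1] derived the discrete weights in this setting for the Euler–Maruyama scheme. That paper states that their increments are $O(h^{3/2})$ at step size $h$, predicts that an integrator with error $O(h^{l/2})$ gives increments $O(h^{l/2})$, and proposes the optimal choice of kernel as a direction for future work.

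We solve this optimization problem for a hierarchy of kernels that starts with the Euler–Maruyama and Gaussian ones. The best attainable order is $l=p+q$, the sum of the degrees of the two kernels. Greater accuracy of the integrator cannot raise it.

**Main contributions.**

- **A lower bound with the exact constant.** Every consistent scheme with kernels of degrees $p,q$ dissipates at least $(\mathcal C_{p,q}-o(1))N^{1-p-q}$ (Proposition 1). The case $p=q=1$ corrects the estimate in [1]: the Euler–Maruyama increments have order $h$.
- **A matching construction.** The bound is attained for all $p,q$ and in every dimension (Proposition 2). In particular, two Gaussian kernels reach $N^{-3}$.
- **A barrier for all protocols.** If exactly one endpoint is Gaussian, no choice of interpolating path or of drift with a given linear growth bound improves the exponent, even if the choice depends on $N$ (Proposition 3).

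**Related works.** Ratios of forward and backward kernels underlie sequential Monte Carlo samplers [4] and controlled diffusion samplers [8]. Discretization error is interpreted as work in [9] and as entropy production in [10]. A centered quadratic fluctuation of order $h$ appears in the weights of guided Euler steps in [11].

For diffusion models, Chen et al. [12] give an example in which the standard discretization has path KL of order $1/N$. The closest result to ours is that of Akhtar, El Gadarri, Farias and Jozefiak [13]. They keep the noising kernel fixed and obtain $O(N^{-2})$ by matching the full covariance of the reverse kernel. This corresponds to $(p,q)=(1,2)$. In our setting that exponent is optimal even when the noising drift is free, and freeing the second covariance gains exactly one more order. Gritsaev et al. [14] learn the variances of both kernels and report empirical gains.

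At equilibrium, the leading covariance correction in our Gaussian construction reduces to that of fast MALA, due to Durmus, Roberts, Vilmart and Zygalakis [15]. The rigidity behind the lower bound is related to the classical theory of joint densities whose conditionals both lie in exponential families [16]. Our construction borrows the order-by-order corrections of modified equations [17] and the linear algebra of Padé approximation of the exponential.

## 2 Escorted Dynamics

**Setup, notations, and assumptions.** A *protocol* consists of densities $\rho_t=Z_t^{-1}e^{-U_t}$ on $\mathbb R^d$, $t\in[0,1]$, and a velocity $b$ with $\partial_t\rho+\nabla\cdot(b\rho)=0$. Write $s=-\nabla U$ and fix $\varepsilon>0$. The solution of

$$dX_t=(b+\varepsilon s)(t,X_t)\,dt+\sqrt{2\varepsilon}\,dW_t,\qquad X_0\sim\rho_0,\tag{1}$$

has marginals $\rho_t$ under the following assumption.

**(H)** The fields $U,b$ are smooth on $[0,1]\times\mathbb R^d$, and all their derivatives grow at most polynomially in $x$. The Jacobians $\nabla b,\nabla s$ are bounded, and $\int e^{a|x|^2}\rho_0<\infty$ for some $a>0$.

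Under (H), $|\log\rho_t|\le C(1+|x|^2)$. The $\rho_t$ are also uniformly sub-Gaussian, because they are images of $\rho_0$ under the Lipschitz flow of $b$. When no protocol is prescribed, we only assume the following.

**(H₀)** The density $\rho_0$ has a finite second moment, and $\log\rho_0\ge-C(1+|x|^2)$.

We set
$$h=1/N,\qquad t_k=kh,\qquad\sigma=\sqrt{2\varepsilon h},\qquad L=\log N.$$
The density of $N(0,\sigma^2I)$ is $\gamma_\sigma$, and $\gamma=\gamma_1$. Throughout, $N$ is large and constants do not depend on $N$ or $k$.

**Tensors.** We identify a symmetric $m$-tensor $a$ with the polynomial $a[u]=a:u^{\otimes m}$ and write $|a|$ for its Frobenius norm. The symmetrized gradient $D=\mathrm{Sym}\nabla$ is defined by $Da[u]=u\cdot\nabla_xa[u]$. Thus $D^mb[u]=(u\cdot\nabla)^m(u\cdot b)$. For $m\ge1$, the Hermite polynomial $H_a=(-1)^m(a:\nabla^m\gamma)/\gamma$ satisfies

$$\int H_a\gamma=0,\qquad\int H_a^2\gamma=m!\,|a|^2,\qquad\sigma^mH_a(u/\sigma)=e^{-\varepsilon h\Delta_u}a[u].\tag{2}$$

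## 3 Preliminaries: Jarzynski Weights and Classes of Kernels

A *scheme* specifies, for each $N$, positive measurable transition densities $\pi^f_k(x,y)$ and $\pi^b_k(y,x)$, $0\le k<N$. The first argument is the starting point. The chain starts at $X_0\sim\rho_0$ and moves with $\pi_k^f$. We write $\mu_k$ for the density of $X_k$. The log-weights start at $A_0=0$ and follow

$$A_{k+1}=A_k+U_{t_k}(X_k)-U_{t_{k+1}}(X_{k+1})+\log\frac{\pi^b_k(X_{k+1},X_k)}{\pi^f_k(X_k,X_{k+1})}.$$

Let $\mathbb P$ be the law of this chain and $\mathbb Q$ the law of the backward chain started at $\rho_1$. Telescoping gives $e^{A_N}=(Z_1/Z_0)\,d\mathbb Q/d\mathbb P$, hence Jarzynski's identity $\mathbb Ee^{A_N}=Z_1/Z_0$. We measure the fluctuations of the weights by

$$\mathcal K_N=\mathrm{KL}(\mathbb P\|\mathbb Q)=\log\frac{Z_1}{Z_0}-\mathbb EA_N,\qquad\mathcal V_N=\sum_{k<N}\mathrm{Var}(A_{k+1}-A_k).$$

The dissipated work $\mathcal K_N$ is also the gap in the evidence lower bound. It depends only on the kernels and the two endpoint densities.

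**Definition 1.** Write a kernel as $\pi(x,x+u)=\gamma_\sigma(u)e^{\phi(x,u)}$. It has *degree $p$* if, for every $x$, the function $\phi(x,\cdot)$ agrees on $\{|u|<\sigma L\}$ with a polynomial of degree at most $p$. A scheme has *type $(p,q)$* if its forward kernels have degree $p\ge1$ and its backward kernels have degree $q\ge1$. We always write $n=p+q$.

Every Gaussian kernel $N(m(x),\Sigma(x))$ has degree two. It has degree one if $\Sigma=2\varepsilon hI$. The scheme of [1, Proposition 2] has type $(1,1)$.

**Definition 2.** A scheme is *admissible* if, for some $M$ independent of $N$, its forward kernels satisfy

$$|\phi_k(x,\sigma\xi)|\le M\big(\eta(1+\eta+|\xi|)+\sqrt h\,|\xi|^2\big),\qquad\eta=\sqrt h\,(1+|x|).\tag{3}$$

Its drift is $\beta_k(x)=h^{-1}\mathbb E[X_{k+1}-X_k\mid X_k=x]$. An admissible scheme is *consistent* with (1) if $\beta_{\lfloor Nt\rfloor}\to b+\varepsilon s$ in distributions on $(0,1)\times\mathbb R^d$.

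Condition (3) fixes the noise level and bounds the drift. For Gaussian kernels it holds whenever
$$|m(x)-x|\le Ch(1+|x|),\qquad\|\Sigma(x)-2\varepsilon hI\|\le Ch^{3/2}.$$
The coefficients need not be continuous in $x$ or related across steps. The backward kernels are restricted only by their degree.

The next lemma is proved in Appendix A.

**Lemma 1.** *Assume (H₀). Every admissible scheme has the following properties.*

*(i) $|\beta_k(x)|\le C(1+|x|)$ and, locally uniformly in $x$,*
$$\frac{\beta_k(x)}{2\varepsilon}=\frac1\sigma\int\xi\,\phi_k(x,\sigma\xi)\gamma(\xi)\,d\xi+O(\sigma).$$

*(ii) $\int|x|^2\mu_k\le C$ and $\mu_k(x)\ge e^{-C(1+|x|^2)}$.*

*(iii) Every sequence $N\to\infty$ has a subsequence along which $\mu_{\lfloor Nt\rfloor}\to\bar\mu_t$ in $L^1$ for each $t\in[0,1]$, and $\beta_{\lfloor Nt\rfloor}/(1+|x|)\to\bar\beta/(1+|x|)$ in the weak-star topology of $L^\infty$. For $g\in C_b^3$,*

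$$\int g\bar\mu_t-\int g\rho_0=\int_0^t\!\!\int(\bar\beta_\tau\cdot\nabla g+\varepsilon\Delta g)\,\bar\mu_\tau\,dx\,d\tau.\tag{4}$$

## 4 Main Results

For a protocol satisfying (H), let $\|a\|_\rho^2=\int_0^1\!\int|a|^2\rho_t\,dx\,dt$ and define

$$b_{p,q}=b+\frac{q-p}{n}\,\varepsilon s,\qquad\mathcal C_{p,q}=\frac{n^2(2\varepsilon)^{n-2}}{2\,n!\,\binom{n-2}{p-1}^2}\,\big\|D^{n-1}b_{p,q}\big\|_\rho^2.\tag{5}$$

Propositions 1 and 2 show that the least dissipation is $(\mathcal C_{p,q}+o(1))N^{1-n}$. The Gaussian cases are as follows.

| Type | Free covariances | Leading term of the least dissipation |
|---|---|---|
| $(1,1)$ | neither | $N^{-1}\Vert Db\Vert_\rho^2$ |
| $(1,2)$ | backward | $\frac{3\varepsilon}{2}N^{-2}\Vert D^2(b+\varepsilon s/3)\Vert_\rho^2$ |
| $(2,1)$ | forward | $\frac{3\varepsilon}{2}N^{-2}\Vert D^2(b-\varepsilon s/3)\Vert_\rho^2$ |
| $(2,2)$ | both | $\frac{\varepsilon^2}{3}N^{-3}\Vert D^3b\Vert_\rho^2$ |

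### 4.1 The Lower Bound for a Given Protocol

The log-ratio of the forward and backward densities of one step is a difference $F-G$, where $F$ is polynomial in the arrival point and $G$ is polynomial in the departure point. The following identity eliminates $G$.

**Lemma 2.** *Let $F,G$ be locally integrable on a strip $\{|y-x|<r\}$. Suppose $F$ is a polynomial of degree at most $p$ in $y$ for almost every $x$, and $G$ is a polynomial of degree at most $q$ in $x$ for almost every $y$. In the coordinates $(x,u)=(x,y-x)$, for every $v\in\mathbb R^d$,*

$$\sum_{j=0}^n\lambda_j(v\cdot\nabla_x)^j(v\cdot\nabla_u)^{n-j}(F-G)=(v\cdot\nabla_x)^{n-1}\big(n\,v\cdot\nabla_u-p\,v\cdot\nabla_x\big)F\tag{6}$$

*in distributions. The numbers $\lambda_j$ depend only on $p,q$, and $\lambda_0=(-1)^q\binom{n-2}{p-1}$.*

*Proof.* In the coordinates $(x,y)$, put $\partial_1=v\cdot\nabla_x$ and $\partial_2=v\cdot\nabla_y$. By Fubini's theorem, $\partial_2^{p+1}F=0$ and $\partial_1^{q+1}G=0$. The binomial formula gives

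$$(\partial_1+\partial_2)^{n-1}(q\partial_2-p\partial_1)=\sum_{j=0}^n(q-j)\binom nj\partial_1^j\partial_2^{n-j}.$$

The term $j=q$ is zero, the terms $j<q$ annihilate $F$, and the terms $j>q$ annihilate $G$. If $\Lambda$ is the sum of the terms $j>q$, it follows that
$$\Lambda(F-G)=(\partial_1+\partial_2)^{n-1}(q\partial_2-p\partial_1)F.$$
In the coordinates $(x,u)$, the operators $\partial_1+\partial_2$ and $\partial_2$ become $v\cdot\nabla_x$ and $v\cdot\nabla_u$. This proves (6), with

$$\lambda_0=\sum_{j>q}(-1)^j(q-j)\binom nj=(-1)^{n+1}\sum_{i<p}(-1)^i\binom ni(p-i).$$

The last sum is the coefficient of $z^{p-1}$ in $(1-z)^n(1-z)^{-2}$, which is $(-1)^{p-1}\binom{n-2}{p-1}$. ∎

Convex duality turns this identity into an entropy bound in which all derivatives fall on a test function.

**Lemma 3.** *Assume (H₀). Consider an admissible scheme of type $(p,q)$ along a subsequence as in Lemma 1(iii), and define the distribution*
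$$\tilde b=\bar\beta-\frac{2p\varepsilon}{n}\nabla\log\bar\mu.$$
*For every smooth symmetric $n$-tensor field $\Phi$ with compact support in $(0,1)\times\mathbb R^d$,*

$$\liminf\frac{N^{n-1}\mathcal K_N}{(2\varepsilon)^n}\ge\frac n{2\varepsilon}\langle D^{n-1}\tilde b,\Phi\rangle-\frac{\lambda_0^2\,n!}{2}\iint\frac{|\Phi|^2}{\bar\mu}\,dx\,dt.\tag{7}$$

*Proof.* Let $\ell(w)=e^{-w}-1+w\ge0$ and

$$W_k=\log\frac{\mu_k(x)\pi_k^f(x,y)}{\mu_{k+1}(y)\pi_k^b(y,x)}.$$

We use the variables $x$ and $\xi=(y-x)/\sigma$. In these variables, step $k$ has density $J_k=\mu_k(x)\gamma(\xi)e^{\phi_k(x,\sigma\xi)}$. The chain rule for relative entropy, applied backward in time, gives

$$\mathcal K_N=\mathrm{KL}(\mu_N\|\rho_1)+\sum_{k<N}\int\ell(W_k)J_k.\tag{8}$$

We may assume that this is finite. Since $|w|\le\ell(w)+1$ and $J_k$ is locally bounded below, $W_k$ is locally integrable. So are $F=\log\mu_k(x)+\phi_k(x,u)$ and $G=F-W_k$, and Lemma 2 applies to them on $\{|u|<\sigma L\}$.

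Fix a smooth, compactly supported probability density $\kappa$, and put $\delta=\int(1+|\xi|^2)|\nabla\kappa-\nabla\gamma|$. Since (6) holds for all $v$, it is an identity of symmetric tensors. Pair it with $\Phi_k(x)\sigma^{-d}\kappa(u/\sigma)$, where $\Phi_k=\Phi(t_k,\cdot)$. For large $N$ this test function is supported in the strip, and we obtain

$$\sigma^{-n}\int W_k\psi_k\,dx\,d\xi=\big\langle D^{n-1}(nF_1-p\nabla F_0),\Phi_k\big\rangle=:R_k,\tag{9}$$

where

$$\psi_k=(-1)^n\sum_{j=0}^n\lambda_j\sigma^j\,\mathrm{div}^j\Phi_k(x):\nabla^{n-j}\kappa(\xi),\qquad F_0=\int F\kappa\,d\xi,\qquad F_1=-\frac1\sigma\int F\nabla\kappa\,d\xi.$$

For $x$ in a compact set, (3) gives $|\phi_k|\le C\sigma(1+|\xi|^2)$. Together with Lemma 1(i), this yields

$$F_0=\log\mu_k+O(\sigma),\qquad F_1=\frac{\beta_k}{2\varepsilon}+O(\sigma)+O(\delta),\tag{10}$$

where the last implied constant does not depend on $\kappa$.

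For $\theta<1$ and all real $w$, we have $\ell(w)\ge\theta w-\ell^*(\theta)$, where
$$\ell^*(\theta)=\theta+(1-\theta)\log(1-\theta)=\theta^2/2+O(\theta^3).$$
Take $\theta=\sigma^n\psi_k/J_k$. It is uniformly $O(\sigma^n)$, by Lemma 1(ii) and the compact support of $\psi_k$. From (9),

$$\int\ell(W_k)J_k\ge\sigma^{2n}\Big(R_k-\frac{1+o(1)}2\int\frac{\psi_k^2}{J_k}\Big).\tag{11}$$

Sum over $k$ and multiply by $h\sigma^{-2n}=N^{n-1}(2\varepsilon)^{-n}$. By Lemma 1(ii) and (iii), both $\log\mu_{\lfloor Nt\rfloor}$ and $1/\mu_{\lfloor Nt\rfloor}$ converge in $L^1_{\rm loc}$. By (10), the left side of (7) is therefore at least

$$\frac n{2\varepsilon}\langle D^{n-1}\tilde b,\Phi\rangle-C\delta-\frac{\lambda_0^2}2\iint\frac1{\bar\mu}\int\frac{(\Phi:\nabla^n\kappa)^2}{\gamma}\,d\xi\,dx\,dt.$$

Finally, take $\kappa\propto\chi(\cdot/R)\gamma$, with $\chi$ a smooth cutoff equal to one near the origin, and let $R\to\infty$. Then $\delta\to0$, and the inner integral tends to $n!|\Phi|^2$ by (2). ∎

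**Proposition 1.** *Assume (H). Every consistent scheme of type $(p,q)$ satisfies*

$$\liminf_{N\to\infty}N^{n-1}\mathcal K_N\ge\mathcal C_{p,q},\qquad\liminf_{N\to\infty}N^{n-1}\mathcal V_N\ge2\,\mathcal C_{p,q}.$$

*Proof.* Choose a subsequence realizing the lower limit, and extract from it as in Lemma 1(iii). Consistency gives $\bar\beta=b+\varepsilon s$. By the superposition principle [18], a weakly continuous probability solution of (4) with $\iint|\bar\beta|\bar\mu<\infty$ consists of the marginals of a weak solution of the corresponding SDE. The drift of (1) is Lipschitz, so $\bar\mu=\rho$ and $\tilde b=b_{p,q}$. In (7), let $\Phi$ run through cutoffs of
$$\frac{n}{2\varepsilon\lambda_0^2\,n!}\,\rho\,D^{n-1}b_{p,q}.$$
This gives the first bound.

For the second, repeat the proof of Lemma 3 with $W_k=\mathbb E(A_{k+1}-A_k)-(A_{k+1}-A_k)$. This again has the form $F-G$, now with $F=\log\rho_{t_k}+\phi_k$. The inequality $w^2/2\ge\theta w-\theta^2/2$ gives (11) with $\frac12\mathrm{Var}(A_{k+1}-A_k)$ on the left, and the rest is unchanged. ∎

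When $\mathcal C_{p,q}>0$, the centered increments of the log-weights therefore cannot all be $o(h^{(p+q)/2})$ in $L^2$.

For Euler–Maruyama, this rules out the order $h^{3/2}$ stated in [1, Lemma 2] whenever $Db\not\equiv0$. The proof there replaces $\xi^\top\nabla b\,\xi$ by $\nabla\cdot b$, but the two agree only in mean, and the term $h(\xi^\top\nabla b\,\xi-\nabla\cdot b)$ remains. The exactness of the weights in [1, Proposition 2] is unaffected.

### 4.2 Kernels That Attain the Bound

**Proposition 2.** *Assume (H). For all $p,q\ge1$ there is a consistent scheme of type $(p,q)$ with*

$$N^{n-1}\mathcal K_N\to\mathcal C_{p,q},\qquad N^{n-1}\mathcal V_N\to2\,\mathcal C_{p,q},\qquad\max_k\mathrm{Var}(A_{k+1}-A_k)=O(h^n).$$

*If $p,q\le2$, all its kernels are Gaussian.*

*Proof.* Fix $t=t_k$ and write $u=y-x$. All estimates are uniform in $k$. We look for

$$F(x,u)=\sum_{i=0}^pa_i(x)[u],\qquad G(y,u)=\sum_{j=0}^qc_j(y)[u],$$

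where $a_i,c_j$ are symmetric tensors of orders $i,j$. The functions $\gamma_\sigma e^F$ and $\gamma_\sigma e^G$ will approximate the forward and backward joint densities of $(x,y)$.

*Step 1: the optimal residual.* Our aim is $F-G\approx\sigma^nH_T(u/\sigma)$, where
$$T=\frac{n}{2\varepsilon\lambda_0\,n!}\,D^{n-1}b_{p,q}(t,\cdot).$$
For a vector field $w$, we have $\Delta_uDw[u]=2\nabla\cdot w$ and, for $m\ge2$,
$$\Delta_uD^mw[u]=D^{m-2}\big(m(m-1)\Delta w+2m\nabla(\nabla\cdot w)\big)[u].$$
Hence (2) gives

$$\sigma^nH_T(u/\sigma)=T[u]+w_0+\sum_{m=1}^{n-2}D^{m-1}w_m[u].\tag{12}$$

Here $w_0$ is a scalar field and the other $w_m$ are vector fields. All are polynomials in $h$ that vanish at $h=0$.

*Step 2: matching the degrees below $n$.* We claim that the $n-1$ power series

$$r^{i-1}e^{-r}\quad(2\le i\le p),\qquad r^{j-1}\quad(1\le j\le q)\tag{13}$$

form a basis modulo $r^{n-1}$. Suppose that $rP(r)e^{-r}-Q(r)=O(r^{n-1})$, with $\deg P\le p-2$ and $\deg Q\le q-1$. Then $Q(0)=0$. The function $Pe^{-r}-Q/r$ solves the equation $(\partial_r+1)^{p-1}\partial_r^{q-1}g=0$, of order $n-2$, with zero initial data. It vanishes identically, so $P=Q=0$.

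Given $a_0$ and $a_1$, set $c_0=a_0-w_0$. For vector fields $\alpha_i,\zeta_j$ to be chosen, set $a_i=D^{i-1}\alpha_i$ for $i\ge2$ and $c_j=D^{j-1}\zeta_j$ for $j\ge1$. At fixed $y$, the Taylor series in $u$ of $F(y-u,u)-G(y,u)$ is

$$w_0+\frac{e^{-D}-1}{D}\nabla a_0+e^{-D}a_1+\sum_{i=2}^pD^{i-1}e^{-D}\alpha_i-\sum_{j=1}^qD^{j-1}\zeta_j.$$

Since (13) is a basis, we can make this agree with (12) in all degrees below $n$. The required $\alpha_i,\zeta_j$ are linear combinations of $\nabla a_0,a_1,w_1,\dots,w_{n-2}$, with coefficients depending only on $p,q$.

*Step 3: matching the marginals.* We determine $a_0$ and $a_1$ as formal series

$$a_0=\log\rho_t+\sum_{m\ge1}h^ma_{0,m},\qquad a_1=\frac{b+\varepsilon s}{2\varepsilon}+\sum_{m\ge1}h^ma_{1,m}.$$

Let $\mathsf Eg=(e^{\varepsilon h\Delta_u}g)|_{u=0}$ be the formal Gaussian average. We impose the following identities of power series in $h$:

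$$\mathsf Ee^{F(x,u)}=\rho_t(x),\qquad\int_0^1\mathsf E\big[u\,e^{F(x-\theta u,u)}\big]d\theta=\int_t^{t+h}(b\rho)(\tau,x)\,d\tau.\tag{14}$$

Their left sides have the forms
$$e^{a_0}+h(\cdots),\qquad2\varepsilon h\,e^{a_0}\big(a_1-\tfrac12\nabla a_0\big)+h^2(\cdots).$$
Both identities thus hold at leading order. The coefficient of $h^m$ in the first determines $a_{0,m}$ from coefficients of lower index. The coefficient of $h^{m+1}$ in the second then determines $a_{1,m}$. After division by $\rho_t$, every term is a polynomial in $b,s$, earlier coefficients and their derivatives. All the $a_{0,m},a_{1,m}$ are therefore smooth, and they and their derivatives grow at most polynomially.

Since $\partial_\theta e^{F(x-\theta u,u)}=-\nabla_x\cdot(u\,e^{F(x-\theta u,u)})$, the identities (14) and the continuity equation imply

$$\mathsf Ee^{F(y-u,u)}=\rho_{t+h}(y).\tag{15}$$

Truncate $a_0,a_1$ after order $h^K$, where $K=2n+7$. Then (15) and the first identity in (14) hold modulo $h^{K+1}$.

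From now on, $\tilde O$ hides powers of $L$, and *negligible* means $O(h^m)$ for every $m$. Let
$$\mathcal G=\{|y|\le L,\ |u|<\sigma L\}.$$
At $h=0$, the difference $F-G$ is $O(|u|^n)$. Evaluating (6) at $u=0$ shows that its coefficient of degree $n$ is then $D^{n-1}(na_1-p\nabla a_0)/(\lambda_0n!)=T$. For $h>0$ and $|y|\le L$, this coefficient is $T+\tilde O(h)$. Step 2 and Taylor's theorem give

$$F-G=\sigma^nH_{T(y)}(u/\sigma)+\tilde O(\sigma^{n+1})\qquad\text{on }\mathcal G.\tag{16}$$

*Step 4: the kernels.* For $|x|\le2L$, let $\pi_k^f(x,x+u)$ be proportional to $\gamma_\sigma(u)e^{F(x,u)}$, with the terms of degree three and higher omitted when $|u|\ge\sigma L$. For $|x|>2L$, let it be $\gamma_\sigma(u)$. Define $\pi_k^b(y,y-u)$ from $G$ in the same way. The scheme has type $(p,q)$, and it is Gaussian if $p,q\le2$.

On the ball of radius $2L$, we have $|a_1|,|c_1|\le C(1+|x|)$, and the higher coefficients are $\tilde O(1)$. The nonconstant part of either exponent is thus bounded by $C\eta|\xi|+\sqrt h|\xi|^2$, and its log-normalizer is $O(\eta)$. Both kernels satisfy (3). Lemma 1(i) gives $\beta_k=2\varepsilon a_1+\tilde O(\sigma)$ locally, so the scheme is consistent.

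Put $J^f=\rho_t(x)\pi_k^f(x,y)$ and $J^b=\rho_{t+h}(y)\pi_k^b(y,x)$. Under either kernel, the density of $\xi=u/\sigma$ is at most $Ce^{-|\xi|^2/4}$, uniformly in the starting point. Hence $\mathcal G^c$ has negligible mass under $J^f$ and $J^b$.

For $|x|\le2L$ and $|u|<\sigma L$, the functions $e^{F(x,u)}/\rho_t(x)$, $e^{F(x-u,u)}/\rho_t(x)$ and $\rho_{t+h}(x)/\rho_t(x)$ equal $1+\tilde O(\sigma)$. Each of their derivatives in $(h,u)$ is $\tilde O(1)$. Taylor's theorem therefore turns the formal identities into estimates. The first identity in (14) gives
$$J^f=\gamma_\sigma e^F\big(1+O(h^K)\big)\quad\text{on }\mathcal G,$$
and (15) gives

$$\int_{|u|<\sigma L}\gamma_\sigma(u)e^{F(y-u,u)}du=\rho_{t+h}(y)\big(1+O(h^K)\big),\qquad|y|\le L.\tag{17}$$

It follows that $\|\rho_t\pi_k^f-\rho_{t+h}\|_{L^1}=O(h^K)$. Markov kernels contract $L^1$, so

$$\max_k\|\mu_k-\rho_{t_k}\|_{L^1}=O(h^{K-1}).\tag{18}$$

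By (16), on $\mathcal G$ we have $e^G=e^F-\rho_{t+h}(y)\big(\sigma^nH_T+\tilde O(\sigma^{n+1})\big)$. Since $H_T$ is centered, (17) shows that the normalizer of the backward kernel is $\rho_{t+h}(y)(1+\tilde O(\sigma^{n+1}))$. Thus

$$W:=\log(J^f/J^b)=\sigma^nH_{T(y)}(u/\sigma)+\tilde O(\sigma^{n+1})\qquad\text{on }\mathcal G.$$

*Step 5: the dissipation.* By (3) and (H), $|W|\le C(1+|x|^2+|\xi|^2)$ everywhere. Also $\int WJ^f=\int\ell(W)J^f$ and $\ell(W)J^f\le J^b+|W|J^f$. The set $\mathcal G^c$ therefore contributes negligibly to $\int\ell(W)J^f$ and to $\int W^2J^f$. On $\mathcal G$, we have $J^f=\rho_t(y)\gamma_\sigma(u)(1+\tilde O(\sigma))$. By (2), both $\int WJ^f$ and $\frac12\int W^2J^f$ equal

$$\frac{n!}{2}\,\sigma^{2n}\int|T|^2\rho_t+\tilde O(\sigma^{2n+1}).\tag{19}$$

It remains to replace $\rho_{t_k}$ by the true marginal $\mu_k$. The increments of the chain are $O(\sigma)$ in $L^8$, so $\mathbb E|X_k|^8\le CN^4$. By Cauchy–Schwarz and (18), the replacement changes each integral by at most
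$$C\int(1+|x|^4)\,|\mu_k-\rho_{t_k}|\le C\,(N^4h^{K-1})^{1/2}=Ch^{n+1}.$$
Finally, $A_{k+1}-A_k=\log(Z_{t_{k+1}}/Z_{t_k})-W(X_k,X_{k+1})$, so each increment has variance $O(h^n)$. Summing (19) over $k$ and inserting the definition of $T$ gives the two limits, with the constant (5). ∎

For $p=q=2$, Step 2 gives $\alpha_2=(3b+\varepsilon s)/(12\varepsilon)$ and $\zeta_2=(-3b+\varepsilon s)/(12\varepsilon)$ at $h=0$. The forward and backward covariances are therefore, locally uniformly,

$$2\varepsilon h\Big(I+h\,\mathrm{Sym}\nabla\big(\pm b+\tfrac\varepsilon3s\big)\Big)+O(h^3).$$

The exact transition of (1) has $\varepsilon s$ in place of $\varepsilon s/3$. These optimal kernels thus do not match the covariance of the SDE at order $h^2$, as was already observed for Metropolis proposals at equilibrium in [15].

### 4.3 A Barrier for All Protocols

The constant (5) depends on the protocol. One might hope to make it vanish by changing the path or the velocity, possibly in a rough way that depends on $N$. The next result excludes this.

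**Proposition 3.** *Assume (H₀), and suppose that exactly one of the densities $\rho_0,\rho_1$ is Gaussian. For every $M$ there is $c>0$ such that, for all large $N$, every scheme of type $(p,q)$ satisfying (3) has*
$$\mathcal K_N\ge c\,N^{1-p-q}.$$

*Proof.* Otherwise there is an admissible scheme with $N^{n-1}\mathcal K_N\to0$ along a subsequence. Extract further as in Lemma 1(iii). By (8) and Pinsker's inequality, $\bar\mu_1=\rho_1$. Replacing $\Phi$ by $\pm\tau\Phi$ in (7) and letting $\tau\downarrow0$ gives $D^{n-1}\tilde b=0$. Hence $D^{n-1}\tilde b_t=0$ for almost every $t$.

We show that $\tilde b_t$ is affine. By Lemma 1, $|\bar\beta|\le C(1+|x|)$ and $|\log\bar\mu_t|\le C(1+|x|^2)+\bar\mu_t$. Thus $\tilde b_t$ is tempered, and every test field $g$ satisfies

$$\big|\langle\tilde b_t,R^{-d}g(\cdot/R)\rangle\big|\le C_gR,\qquad R\ge1.\tag{20}$$

The Fourier transform $z$ of $\tilde b_t$ satisfies $(v\cdot\omega)^{n-1}\,v\cdot z=0$ for every $v$. Near any $\omega_0\ne0$, choosing a basis of vectors $v$ with $v\cdot\omega_0\ne0$ shows that $z$ vanishes. So $z$ is supported at the origin, and $\tilde b_t$ is a polynomial. By (20), $\tilde b_t(x)=B_tx+m_t$, with coefficients that are bounded and measurable in $t$.

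It follows that $\nabla\log\bar\mu_t$ is locally bounded, and
$$\bar\beta_t\bar\mu_t=(B_tx+m_t)\bar\mu_t+\frac{2p\varepsilon}{n}\nabla\bar\mu_t,$$
with each term integrable. Insert this in (4) with $g=e^{i\omega\cdot x}$. The characteristic function $\varphi_t$ of $\bar\mu_t$ satisfies

$$\partial_t\varphi_t=(B_t^\top\omega)\cdot\nabla_\omega\varphi_t+\Big(i\,m_t\cdot\omega+\frac{p-q}{n}\,\varepsilon|\omega|^2\Big)\varphi_t.$$

The function $\varphi$ is locally Lipschitz, and $\nabla_\omega\varphi$ is jointly continuous by the second moment bound. We may therefore integrate along the characteristics $\dot\omega=-B_t^\top\omega$. This gives
$$\varphi_1(S\omega)=\varphi_0(\omega)\,e^{P(\omega)},$$
where $S$ is an invertible matrix and $P$ is a polynomial of degree at most two. Thus $\rho_0$ is Gaussian if and only if $\rho_1$ is, a contradiction. ∎

**Corollary 1.** *Let a protocol satisfying (H) join a Gaussian $\rho_0$ to a non-Gaussian $\rho_1$. Then $\mathcal C_{p,q}>0$ for all $p,q$. For every sufficiently large $M$, the infimum of $\mathcal K_N$ over all schemes of type $(p,q)$ satisfying (3) is $\Theta(N^{1-p-q})$. For Gaussian kernels it is $\Theta(N^{-3})$.*

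*Proof.* Proposition 2 gives the upper bound and Proposition 3 the lower bound. Applying Proposition 3 to the scheme of Proposition 2 gives $\mathcal C_{p,q}>0$. ∎

For example, let $X_*$ be bounded and nonconstant, and let $\xi$ be an independent standard Gaussian. Take for $\rho_t$ the law of $tX_*+\xi$. Then $b=\mathbb E[X_*\mid tX_*+\xi=x]$ and $s=tb-x$ satisfy (H), and $\rho_1$ is not Gaussian. The corollary thus covers every nontrivial finite mixture of Gaussians with identity covariance.

The barrier also applies to the weights themselves, because
$$\frac{\mathrm{Var}(e^{A_N})}{(\mathbb Ee^{A_N})^2}=\chi^2(\mathbb Q\|\mathbb P)\ge\mathrm{KL}(\mathbb Q\|\mathbb P).$$
Suppose that exactly one endpoint is Gaussian, $\rho_1$ satisfies (H₀), and the backward kernels satisfy (3). Proposition 3, applied to the reversed chain, then bounds this relative variance below by $cN^{1-p-q}$.

## 5 Discussion and Future Perspectives

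At a fixed noise level, each additional degree in either kernel gains exactly one power of $N$. Gaussian kernels stop at log-weight increments of order $h^2$ and dissipation of order $N^{-3}$. For a product of $d$ identical one-dimensional protocols, running our scheme in each coordinate gives dissipation $O(dN^{1-p-q})$. So $O(d^{1/3})$ Gaussian steps keep the dissipation bounded, compared with $O(d^{1/2})$ for one free covariance and $O(d)$ for none.

Formula (5) also describes the role of the noise. The constant $\mathcal C_{1,1}$ does not depend on $\varepsilon$, whereas $\mathcal C_{2,2}$ is proportional to $\varepsilon^2$. Some restriction on the noise level is therefore necessary for a lower bound on Gaussian kernels.

The results are asymptotic in $N$ at fixed dimension, on a uniform grid. They do not cover deterministic flow steps, Metropolis steps, auxiliary variables, or forward covariances further than $O(h^{3/2})$ from $2\varepsilon hI$. The construction uses exact derivatives of $b$ and $s$, and we make no claim about its cost per step. Two questions remain open: the sharp constant in Proposition 3, and whether that proposition extends to all forward covariances between $chI$ and $ChI$.

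## Appendix A: Proof of Lemma 1

**One-step estimates.** Fix $x$ and $k$. Write $\phi=\phi_k(x,\sigma\xi)$, and let $\nu=e^\phi\gamma$ be the law of the rescaled increment. We first show that

$$\mathrm{KL}(\nu\|\gamma)+\mathrm{KL}(\gamma\|\nu)\le C\eta^2.\tag{21}$$

If $\eta\le1$, then (3) gives $\int(1+|\xi|)\phi^2e^{|\phi|}\gamma\le C\eta^2$. This bounds the left side of (21), which equals $\int\phi(e^\phi-1)\gamma$. It also proves the expansion in (i), since $\beta_k/(2\varepsilon)=\sigma^{-1}\int\xi e^\phi\gamma$ and $|e^\phi-1-\phi|\le\phi^2e^{|\phi|}$.

If $\eta>1$, then (3) gives $|\phi|\le C\eta^2+|\xi|^2/8$. Hence $\mathrm{KL}(\gamma\|\nu)\le C\eta^2$ and
$$\mathrm{KL}(\nu\|\gamma)\le C\eta^2+\tfrac18\mathbb E_\nu|\xi|^2<\infty.$$
The entropy inequality $\frac14\mathbb E_\nu|\xi|^2\le\mathrm{KL}(\nu\|\gamma)+\log\int e^{|\xi|^2/4}\gamma$ completes the proof of (21).

Talagrand's inequality [19] bounds the squared 2-Wasserstein distance between $\nu$ and $\gamma$ by $2\,\mathrm{KL}(\nu\|\gamma)$. The increment can therefore be coupled as $\sigma\xi+r$, with $\xi\sim\gamma$ and
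$$\mathbb E|r|^2\le Ch^2(1+|x|)^2,\qquad\mathbb Er=h\beta_k(x).$$
This gives the bound on $\beta_k$ in (i). It also gives $\mathbb E|X_{k+1}|^2\le(1+Ch)\mathbb E|X_k|^2+Ch$, and hence the moment bound in (ii). For $g\in C_b^3$, Taylor's theorem yields

$$\mathbb E[g(X_{k+1})\mid X_k=x]=g(x)+h(\beta_k\cdot\nabla g+\varepsilon\Delta g)(x)+O\big(h^{3/2}(1+|x|^2)\big).\tag{22}$$

**Lower bound on the density.** Fix $y$ and $k\ge1$. Let $\xi_0,\dots,\xi_{k-1}$ be independent standard Gaussians, and put $Y_j=y-\sigma(\xi_j+\dots+\xi_{k-1})$. Then
$$\mu_k(y)=\mathbb E\Big[\rho_0(Y_0)\exp\sum_{j<k}\phi_j(Y_j,\sigma\xi_j)\Big].$$
By Jensen's inequality and (H₀),

$$\log\mu_k(y)\ge-C(1+|y|^2)+\sum_{j<k}\mathbb E\phi_j(Y_j,\sigma\xi_j).$$

Let $m=k-j\ge2$. The coordinate pairs of $(Y_j,\xi_j)$ are independent Gaussian pairs with squared correlation $1/m$. The $\chi^2$ divergence of the joint law from the product of its two marginals is therefore $(1-1/m)^{-d}-1\le C/m$.

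Under the product law, $\phi_j$ has mean at least $-Ch(1+|y|^2)$ by (21), and $L^2$ norm at most $C\sqrt h(1+|y|^2)$ by (3). Cauchy–Schwarz gives
$$\mathbb E\phi_j(Y_j,\sigma\xi_j)\ge-C\big(h+\sqrt{h/m}\big)(1+|y|^2).$$
For $m=1$, this follows directly from (3). Since $\sum_{m\le N}(h+\sqrt{h/m})\le3$, part (ii) is proved.

**Compactness.** The moment bound gives tightness, and (22) gives $|\int g(\mu_k-\mu_j)|\le C_g|k-j|h$. A diagonal argument produces a subsequence along which $\mu_{\lfloor Nt\rfloor}$ converges weakly for every $t$, to a weakly continuous curve $\bar\mu_t$.

To upgrade the convergence, fix $0<\tau<t$, and put $k=\lfloor Nt\rfloor$ and $j=\lfloor N(t-\tau)\rfloor$. The chain rule, data processing and (21) give
$$\mathrm{KL}\big(\mu_k\,\big\|\,\mu_j*\gamma_{\sigma\sqrt{k-j}}\big)\le C(\tau+h).$$
The convolutions converge pointwise to $\bar\mu_{t-\tau}*\gamma_{\sqrt{2\varepsilon\tau}}$, and hence in $L^1$ by Scheffé's lemma. Pinsker's inequality, followed by $\tau\downarrow0$, shows that $\mu_{\lfloor Nt\rfloor}$ is Cauchy in $L^1$.

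By (i), we may extract once more so that the weighted drifts converge in the weak-star topology. The moment bound implies $(1+|x|)\mu_{\lfloor Nt\rfloor}\to(1+|x|)\bar\mu_t$ in $L^1(dt\,dx)$. We can therefore integrate (22) against $\mu_k$, sum over $k$ and pass to the limit, which gives (4). ∎
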